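# A short proof of the breakdown point bound for robust estimators with missing data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Statti, Sued and Yohai estimate a functional of a partially missing response from an array of observed and imputed values. They bound the breakdown point of this estimator from below in terms of those of the regression fit and of the functional. We prove their bound, with the same constant, by counting the bounded entries of the array row by row. The argument needs no optimization over the allocation of the outliers. We assume that the regression function is bounded on bounded sets of parameters, and show that this condition cannot simply be omitted. For the median and the upper quantiles, we also prove that the bound is exact up to $2/m$, where $m$ is the number of observed responses, provided that the regression fit is resistant enough and the fitted functions are unbounded above.

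**KEYWORDS** Breakdown point; imputation; missing at random; quantiles.

**MATHEMATICS SUBJECT CLASSIFICATION** 62F35

## 1. Introduction

When a response $y$ is missing for some subjects and a covariate vector $\mathbf x$ is recorded for all of them, it is natural to fill the gaps by regression. The missing at random assumption of Rubin (1976) justifies this practice. Imputation, however, spreads outliers, because one atypical subject may enter many imputed values. It is therefore useful to know how much contamination the final estimator tolerates. The usual measure is the finite sample breakdown point of Donoho and Huber (1983).

Bianco et al. (2010) studied robust location estimators with missing responses under symmetry conditions. Sued and Yohai (2013), henceforth SY, dispensed with symmetry by adding every observed residual to every fitted value and evaluating a functional $T$ at the resulting empirical distribution. They extended the breakdown point to incomplete samples and obtained the lower bound $\min(\varepsilon_1,1-\sqrt{1-\varepsilon_2})$, where $\varepsilon_1$ and $\varepsilon_2$ measure the resistance of the regression fit and of $T$. The square root appears because each imputed value depends on two subjects, as happens for the Hodges–Lehmann estimator (Hodges 1967).

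Statti, Sued and Yohai (2018), henceforth SSY, impute only the responses that are actually missing. The result that gives their paper its title, Theorem 4, is a higher bound that depends on the observed fraction of the sample. Our purpose is to give a short proof of that theorem. Their asymptotic results are not considered here.

The imputed sample is an array with $m$ rows and $n$ columns. Suppose that a fraction at least $c$ of all $n$ subjects, and also of the $m$ complete ones, is uncontaminated, and that the fitted values at the original covariates stay bounded. Then *every row has at least $cm$ bounded entries, and at least $cm$ rows have at least $cn$*. Adding up the rows gives the constant of SSY.

The estimator and the bound are due to SSY. The definitions, and with them the plan of bounding the fit and then locating enough mass in a fixed interval, come from SY. Our contribution is the row count and the complements that accompany it. The original proof is in an online supplement to SSY that we were unable to consult. We therefore compare our argument with the direct calculation described in Remark 1, and we cannot rule out an overlap with that supplement. No result of SY or SSY is used in our proofs.

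Section 2 defines the estimator. Section 3 states the bound, and Section 4 gives conditions under which it is sharp for quantiles. Section 5 concludes. The proofs are in the Appendix.

## 2. Estimating the distribution of $y$

Let $\mathbf W=\{(\mathbf x_j,y_j,a_j):1\le j\le n\}$, where $\mathbf x_j\in\mathbb R^p$, and $a_j$ equals 1 if $y_j$ is observed and 0 otherwise. Put

$$A=\{j:a_j=1\},\qquad m=\#A\ge1,\qquad \eta=m/n,\qquad \mathbf Z=\{(\mathbf x_i,y_i):i\in A\}.$$

The working model is $y=g(\mathbf x,\boldsymbol\beta_0)+u$, with $\boldsymbol\beta_0\in B\subset\mathbb R^q$. It only motivates the estimator, since everything below is deterministic.

Let $\widehat{\boldsymbol\beta}_n=\widetilde{\boldsymbol\beta}_m(\mathbf Z)\in B$ be a regression estimator computed from the complete cases, for instance an MM-estimator (Yohai 1987). Form the array with rows $i\in A$, columns $1\le j\le n$ and entries

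$$\widehat y_{ij}=\begin{cases}y_j,& j\in A,\\ g(\mathbf x_j,\widehat{\boldsymbol\beta}_n)+y_i-g(\mathbf x_i,\widehat{\boldsymbol\beta}_n),& j\notin A.\end{cases}\tag{1}$$

Let $\widehat F_n$ give mass $1/(nm)$ to each entry. For a real functional $T$, the estimator of SSY is $\widehat\theta_n=T(\widehat F_n)$.

We use one regularity condition.

**G.** For each $j\le n$, the function $g(\mathbf x_j,\cdot)$ is bounded on bounded subsets of $B$.

Condition G holds for linear regression. It also holds whenever $B$ is closed and $g$ is continuous in $\boldsymbol\beta$; such continuity is part of assumption A0 of SSY. The statement of their Theorem 4 does not mention the regularity of $g$, but Remark 2 shows that it has to be understood.

## 3. Breakdown point

For $0\le t\le n$ and $0\le s\le m$, let $\mathcal W_{ts}$ be the set of samples obtained from $\mathbf W$ by replacing the data of at most $t$ subjects, at most $s$ of them in $A$. The indicators $a_j$ do not change. A subject whose data are unchanged is called *retained*, and an asterisk marks quantities computed from the modified sample. The finite sample breakdown point (FSBP) of $\widehat\theta_n$ at $\mathbf W$ is

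$$\varepsilon^*=\min\Big\{\kappa(t,s):\sup_{\mathbf W^*\in\mathcal W_{ts}}|\widehat\theta_n(\mathbf W^*)|=\infty\Big\},\qquad \kappa(t,s)=\max\Big(\frac tn,\frac sm\Big).$$

The FSBP of $\widetilde{\boldsymbol\beta}_m$ at $\mathbf Z$ is the least $s/m$ for which replacing at most $s$ pairs can make $\|\widetilde{\boldsymbol\beta}_m\|$ arbitrarily large. In both definitions, $\min\emptyset=\infty$.

The uniform asymptotic breakdown point (UABP) of $T$ is the supremum of the numbers $\varepsilon>0$ such that, for every $M>0$, $T$ is bounded on $\{F:\mathrm P_F(|y|\le M)>1-\varepsilon\}$. Thus, if $\varepsilon_2$ is a lower bound for the UABP, then

$$\sup\{|T(F)|:\mathrm P_F(|y|\le M)\ge\gamma\}<\infty\quad\text{for all }M>0\text{ and }1-\varepsilon_2<\gamma\le1.\tag{2}$$

To see this, apply the definition with an admissible $\varepsilon>1-\gamma$. If the UABP exceeds 1, then $T$ is bounded and breakdown is impossible, so we take $\varepsilon_2\le1$.

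The function

$$\varphi(c)=\eta c+(1-\eta)c^2$$

increases strictly from 0 to 1 on $[0,1]$. Let $\varepsilon_0\in[0,1]$ solve $\varphi(1-\varepsilon_0)=1-\varepsilon_2$. For $\eta=1$ this gives $\varepsilon_0=\varepsilon_2$, and for $\eta<1$ it gives

$$\varepsilon_0=1-\frac{\sqrt{\eta^2+4(1-\eta)(1-\varepsilon_2)}-\eta}{2(1-\eta)}.\tag{3}$$

**Theorem 1** (Theorem 4 of SSY). *Assume G. Let $\varepsilon_1>0$ be a lower bound for the FSBP of $\widetilde{\boldsymbol\beta}_m$ at $\mathbf Z$, and let $\varepsilon_2\in(0,1]$ be a lower bound for the UABP of $T$. Then*

$$\varepsilon^*\ge\min(\varepsilon_1,\varepsilon_0).$$

The comparison with the bound of SY, which is Lemma 1 of SSY, can be read from $\varphi$ without using (3).

**Lemma 1.** *For every $\eta\in(0,1]$ we have $1-\sqrt{1-\varepsilon_2}\le\varepsilon_0\le\varepsilon_2$. For fixed $\varepsilon_2$, the number $\varepsilon_0$ tends to the left endpoint as $\eta\to0$ and to the right endpoint as $\eta\to1$.*

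**Remark 1.** If exactly $t$ subjects are replaced, $s$ of them in $A$, then the number of entries of (1) whose formula uses only retained subjects, apart from $\widehat{\boldsymbol\beta}_n$, is

$$m(m-s)+(m-s)(n-m-t+s)=(m-s)(n-t+s).$$

The two factors move in opposite directions with $s$, and bounding them separately yields only the constant of SY. The direct route to (3) is to minimize this product over $t$ and $s$ under the constraints on the contamination. The row count removes that step. It never considers how the outliers are divided between complete and incomplete subjects.

**Remark 2.** Theorem 1 is false if G is deleted, even for smooth $g$. Take $B=(0,\infty)$, $g(x,\beta)=x/\beta$ and $\widetilde\beta_m=1/(1+\max_{i\in A}|y_i|)$. This estimator is bounded, so we may take $\varepsilon_1=1/2$. Let $T$ be the median, for which $\varepsilon_2=1/2$, and let $m=4$ and $n=16$. Then $\varepsilon_0=1/3$.

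Suppose that $x_i=y_i=0$ for $i\in A$ and $x_j=1$ for $j\notin A$. Replacing one response by $L>0$ makes every entry in the twelve imputed columns exceed $L$. Hence $\varepsilon^*\le1/4<\min(\varepsilon_1,\varepsilon_0)$.

One may instead regard leaving every compact subset of $B$ as breakdown of the regression estimator. Under that convention, continuity of $g$ in $\boldsymbol\beta$ can replace G, with the same proof.

**Remark 3.** The columns of the retained subjects of $A$ consist of original responses, and they carry mass at least $\eta(1-\kappa(t,s))$. By (2),

$$\varepsilon^*\ge1-\frac{1-\varepsilon_2}{\eta},$$

with no condition on $g$ or on the regression estimator. For example, with 90% of the responses observed, the median has FSBP at least $4/9$ even if the regression is fitted by least squares.

## 4. Sharpness of the bound

Consider the quantile $T_\alpha(F)=\inf\{y:F(y)\ge\alpha\}$, with $1/2\le\alpha<1$. If $\mathrm P_F(|y|\le M)>\alpha$, then $|T_\alpha(F)|\le M$. We may therefore take $\varepsilon_2=1-\alpha$.

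**Theorem 2.** *Let $T=T_\alpha$ with $1/2\le\alpha<1$, and let $\varepsilon_2=1-\alpha$. In addition to the hypotheses of Theorem 1, assume that*

*(a) $\varepsilon_1>\varepsilon_0+1/m$;*

*(b) $g(\cdot,\widetilde{\boldsymbol\beta}_m(\mathbf Z^*))$ is unbounded above whenever $\mathbf Z^*$ differs from $\mathbf Z$ in fewer than $\varepsilon_1m$ pairs.*

*Then $\varepsilon_0\le\varepsilon^*\le\varepsilon_0+2/m$.*

For the median, $\varepsilon_0$ is approximately $0.333$, $0.382$ and $0.438$ when $\eta$ equals $1/4$, $1/2$ and $3/4$, respectively.

**Remark 4.** For $g(\mathbf x,\boldsymbol\beta)=\boldsymbol\beta^{\mathrm t}\mathbf x$, condition (b) says that the contaminated estimates are nonzero. These estimates lie in a ball of some radius $R$ about the origin. If $\widetilde{\boldsymbol\beta}_m$ is regression equivariant, changing each $y_i$ to $y_i+\mathbf b^{\mathrm t}\mathbf x_i$ translates them by $\mathbf b$ and preserves the FSBP of the regression estimator. So (b) holds for the transformed sample whenever $\|\mathbf b\|>R$.

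## 5. Conclusions

For regression functions that are bounded on bounded parameter sets, the bound of SSY follows from one count. The term $\eta c$ of $\varphi(c)$ comes from the observed responses, each of which needs one uncontaminated subject. The term $(1-\eta)c^2$ comes from the imputed values, each of which needs two. Under the conditions of Theorem 2, the resulting constant is the breakdown point of the median and of the upper quantiles, to within $2/m$.

## Appendix: Proofs

### Proof of Theorem 1

Fix $t$ and $s$ with $\kappa=\kappa(t,s)<\min(\varepsilon_1,\varepsilon_0)$, and put $c=1-\kappa$. Every $\mathbf W^*\in\mathcal W_{ts}$ retains at least $cn$ subjects in all, and at least $cm$ subjects of $A$.

Since $s/m<\varepsilon_1$, the estimates $\widehat{\boldsymbol\beta}{}^*_n$ are bounded over $\mathcal W_{ts}$. By G, there is an $M>0$, not depending on $\mathbf W^*$, such that the original data satisfy

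$$|y_i|+|g(\mathbf x_i,\widehat{\boldsymbol\beta}{}^*_n)|+|g(\mathbf x_j,\widehat{\boldsymbol\beta}{}^*_n)|\le M\qquad(i\in A,\ 1\le j\le n).\tag{4}$$

By (1), $|\widehat y^*_{ij}|\le M$ whenever $j$ is retained and either $j\in A$ or $i$ is retained.

Thus each of the $m$ rows has at least $cm$ entries in $[-M,M]$. The retained rows, of which there are at least $cm$, have at least $cn$ such entries each. Therefore

$$\mathrm P_{\widehat F^*_n}(|y|\le M)\ \ge\ \frac{m\cdot cm+cm\,(cn-cm)}{nm}\ =\ \varphi(c)\ >\ \varphi(1-\varepsilon_0)=1-\varepsilon_2 .$$

By (2) with $\gamma=\varphi(c)$, $T(\widehat F^*_n)$ is bounded over $\mathcal W_{ts}$. ∎

### Proof of Lemma 1

For $0\le c\le1$,

$$\varphi(c)=c^2+\eta\,c(1-c)=c-(1-\eta)\,c(1-c),\qquad 0\le c(1-c)\le\tfrac14.$$

Taking $c=1-\varepsilon_0$ gives

$$0\le(1-\varepsilon_2)-(1-\varepsilon_0)^2\le\frac\eta4,\qquad 0\le\varepsilon_2-\varepsilon_0\le\frac{1-\eta}4 .$$

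Both inequalities and both limits follow. ∎

### Proof of Theorem 2

The lower bound follows from Theorem 1 and (a). For the upper bound, put

$$s=\lfloor\varepsilon_0m\rfloor+1,\qquad r=\lceil\varepsilon_0(n-m)\rceil,\qquad t=s+r.$$

Since $\varepsilon_0\le\varepsilon_2\le1/2$, we have $s\le m$ and $r\le n-m$. Moreover, $\kappa(t,s)\le\varepsilon_0+2/m$, and $s/m<\varepsilon_1$ by (a). In particular, there is an $M$ for which (4) holds throughout $\mathcal W_{ts}$.

Fix $L>0$. Replace $s$ observed responses by $L+M$, keeping their covariates. This determines $\widehat{\boldsymbol\beta}{}^*_n$, and by (4) all residuals $y^*_i-g(\mathbf x_i,\widehat{\boldsymbol\beta}{}^*_n)$ are at least $-M$. By (b), there is an $\mathbf x^*$ with $g(\mathbf x^*,\widehat{\boldsymbol\beta}{}^*_n)\ge L+M$. Replace the covariates of $r$ subjects outside $A$ by $\mathbf x^*$, which leaves $\widehat{\boldsymbol\beta}{}^*_n$ unchanged. The resulting sample belongs to $\mathcal W_{ts}$.

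All entries in the $s+r$ columns of the selected subjects are at least $L$. By (4), so is every entry with $j\notin A$ in the $s$ selected rows. The remaining entries number

$$m(m-s)+(m-s)(n-m-r)=(m-s)(n-r).$$

Since $s/m>\varepsilon_0$ and $r/n\ge\varepsilon_0(1-\eta)$, we obtain

$$\mathrm P_{\widehat F^*_n}(y<L)\le\Big(1-\frac sm\Big)\Big(1-\frac rn\Big)<(1-\varepsilon_0)\big(1-\varepsilon_0(1-\eta)\big)=\varphi(1-\varepsilon_0)=\alpha .$$

Hence $T_\alpha(\widehat F^*_n)\ge L$. As $L$ is arbitrary, $\varepsilon^*\le\kappa(t,s)\le\varepsilon_0+2/m$. ∎
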